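# Which Equilibria Can Smooth Backups Learn? A Local Converse to the Contraction Lemma for General-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wellman's convergence proof for general-sum Q-learning rests on a contraction lemma, which Bowling (2000) showed to be false. This left open whether a better norm or a better algorithm could take its place. We prove a local converse to the lemma for *backup rules*. These are smooth, time-homogeneous learning dynamics that keep a vector of any fixed length at each state and are unaffected by duplicating states. We require that their rest points be equilibria and that the limiting table agree on duplicate states. Some such rule is locally exponentially stable at a given regular equilibrium, under every duplication that keeps it regular, if and only if Nash Q-learning is. This happens exactly when the best contraction constant of the linearized Nash backup, over all max-type norms, is at most one. For every discount factor we also give a line segment of two-player games, with four states, two actions and a unique equilibrium, such that every rule of this kind fails to be exponentially stable in one of them.

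## 1. Introduction

Reinforcement learning algorithms store some numbers at each state and revise them according to what happens from that state onward. In Markov decision processes and zero-sum stochastic games this works because the underlying backup is a contraction (Littman, 1994). Hu and Wellman (1998) proposed the same argument for general-sum games, with an algorithm now called Nash-Q. Bowling (2000) refuted their contraction lemma with a game in which one backup nearly doubles an error. He raised the possibility that another norm might work, and asked what distinguishes the general-sum games in which learning is easy.

The known repairs restrict the game (Littman, 2001; Hu & Wellman, 2003) or assume that the learning dynamics have a stable rest point (Chen et al., 2026). Yet the known negative results leave room for a better algorithm. Zinkevich et al. (2005) show that $Q$ values do not determine an equilibrium policy, but an algorithm can store more than $Q$ values. Computing an equilibrium is PPAD-hard (Daskalakis et al., 2023), but this does not preclude convergence from a nearby starting point. The impossibility results of Hart and Mas-Colell (2003) and Toonsi and Shamma (2023) concern players who do not know each other's rewards, whereas Nash-Q knows them all. The barriers of Milionis et al. (2023) and Soleymani et al. (2026) come from the topology of the equilibrium set.

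In this paper we show that the problem Bowling found is shared by a large class of algorithms. The class allows any fixed amount of memory per state, any finite lookahead, and full coordination among the players. We require that the mean update be smooth, independent of time, and unaffected by splitting a state into identical copies. Our notion of learning is local. It asks for correct rest points and for exponential stability at a table that agrees on the copies. We prove two results in this setting.

- One number $\kappa$, the best local constant in the contraction lemma, decides whether a regular equilibrium can be learned under all splittings that keep it regular. If $\kappa\le1$, Nash-Q learns it. If $\kappa>1$, no algorithm in the class does.
- Every algorithm in the class fails somewhere on one explicit segment of four-state games, each with a unique equilibrium. Settling for stationary coarse correlated equilibria does not help.

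The key step is that indifference to splitting forces the linearized algorithm to be a power series in the transition matrix. This lets us use the maximum principle, in the way that is familiar for polynomial iterations in linear algebra (Driscoll et al., 1998). We also borrow arguments from the theory of joint spectral radii (Berger & Wang, 1992; Protasov, 1997). The closest converse we know is that of Chazan and Miranker (1969), who show that one particular asynchronous linear iteration needs a max-norm contraction.

Section 2 sets up the framework. Section 3 defines backup rules, states the theorems, and proves the two lemmas behind them. Section 4 gives the counterexample and proves the characterization. Section 5 discusses the scope of the results and identifies the easier games.

## 2. Stochastic Game Framework

A stochastic game $G$ has $n$ players, a finite state set $\mathcal S$, a finite joint action set $\mathcal A$, transition probabilities $T(s,a,s')$, rewards $R^i(s,a)$, and a discount factor $\gamma\in(0,1)$. We allow $\sum_{s'}T(s,a,s')<1$, in which case the remaining probability ends the game.

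An *equilibrium* is a profile $\pi$ of stationary policies from which no player gains by deviating, whatever the initial state. If $V$ is the value of $\pi$, this means that each $\pi(s)$ is a Nash equilibrium of the *stage game*

$$Q^i(s,a)=R^i(s,a)+\gamma\sum_{s'}T(s,a,s')V^i(s').$$

We fix an equilibrium $\pi_*$ with values $V_*$ and $Q_*$. The spectral radius of a matrix is written $\rho$.

**Regular Equilibria.** Let $\xi=(\pi,V)$, where $\pi$ ranges over profiles with the same supports as $\pi_*$. For each state $s$, player $i$ and supported action $a^i$, there is an indifference equation,

$$\sum_{a^{-i}}\pi^{-i}(s,a^{-i})\Big[R^i(s,a)+\gamma\sum_{s'}T(s,a,s')V^i(s')\Big]-V^i(s)=0.\tag{1}$$

There are as many equations as unknowns. Write their linearization at $(\pi_*,V_*)$ as

$$(M+N)\,\delta\xi+E\,\delta R=0,\tag{2}$$

where $N\delta\xi=E(\gamma T\,\delta V)$ is the effect of the values inside the brackets. The matrix $M$ has one diagonal block per state. The matrix $E$ is onto, since adding a constant to $R^i(s,\langle a^i,\cdot\rangle)$ changes exactly one equation.

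We call $\pi_*$ *regular* if all unused actions are strictly worse than the used ones and $M+N$ is invertible. This is the generic case (Doraszelski & Escobar, 2010). For nearby rewards there is then exactly one equilibrium near $\pi_*$, and (2) gives its derivative.

**The Nash Backup.** Suppose $M$ is invertible as well. Then every matrix game near $Q_*(s)$ has exactly one equilibrium near $\pi_*(s)$, and its payoff vector $\mathrm{Val}_s$ is a smooth function of the matrix game. Nash-Q moves $Q$ toward

$$(PQ)(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')\,\mathrm{Val}_{s'}(Q(s')).$$

Let $D$ be the derivative of $P$ at $Q_*$. The derivative of $\mathrm{Val}$ is the value part of $-M^{-1}E$. The identity $\det(I+XY)=\det(I+YX)$ therefore gives

$$\det(M+\lambda N)=\det M\cdot\det(I-\lambda D).\tag{3}$$

A *max-type norm* has the form $\|Q\|=\max_{s,a}\|Q(s,a)\|_{s,a}$, where each $\|\cdot\|_{s,a}$ is an arbitrary norm on $\mathbb R^n$. Define

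$$\kappa=\inf\|D\|,$$

where the infimum is over the operator norms induced by max-type norms. If $M$ is singular we put $\kappa=\infty$ and regard Nash-Q as undefined. Hu and Wellman's lemma is an inequality of this kind, with the ordinary max norm and constant $\gamma$.

**Refinements.** A *refinement* of $G$ is a game $G'$ together with a map $\phi$ from its states onto $\mathcal S$, such that

$$R'(s,a)=R(\phi(s),a),\qquad \sum_{s'':\,\phi(s'')=s'}T'(s,a,s'')=T(\phi(s),a,s').$$

Thus the states of $G'$ are copies of those of $G$, in the sense of bisimulation (Givan et al., 2003). Refinements arise whenever the state records something irrelevant, such as a clock or some past actions.

A function $f$ on $\mathcal S$ *lifts* to $f\circ\phi$, and we use the same symbol for both. The lift of $\pi_*$ is an equilibrium of $G'$. We call the refinement *regular* if this equilibrium is regular.

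If $K$ is a Markov chain on a finite set $C$, then $G\times K$ denotes the refinement with states $(s,c)$ and transition probabilities $T(s,a,s')K(c,c')$.

## 3. Backup Rules for General-Sum Games

We describe an algorithm by its mean update, as is usual in stochastic approximation (Borkar, 2008). It keeps a table $z$, with an entry $z(s)\in\mathbb R^d$ at each state. In a refinement $G'$ with rewards $R$ it follows the dynamics

$$\dot z=F_{G'}(z,R)$$

and outputs the policy $\Pi_{G'}(z,R)$. The length $d$ is arbitrary, but is the same in all refinements.

We fix a rest point $z_*$ in $G$. The maps need only be defined near the lift of $(z_*,R)$. Such a neighborhood includes tables and rewards that differ slightly from copy to copy. A *backup rule* is a family of maps satisfying two assumptions.

**Assumption 1** *(Invariance.) If $G''$ refines $G'$ through the map $\psi$, then*

$$F_{G''}(z\circ\psi,R\circ\psi)=F_{G'}(z,R)\circ\psi,$$

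*and likewise for $\Pi$.*

**Assumption 2** *(Smoothness.) The maps $F_{G'}$ and $\Pi_{G'}$ are continuously differentiable. Their derivatives at the lift of $(z_*,R)$ are bounded, as operators in the max norm, by a constant independent of $G'$.*

For example, sample a trajectory of bounded length from $s$, with action probabilities that depend smoothly on the entries encountered. Then change $z(s)$ by any smooth function of the entries, actions and rewards along it. The mean update satisfies both assumptions. So do updates that use exact discounted policy evaluation. The class thus contains the smooth forms of Q-learning, fictitious play and actor-critic methods, with or without momentum, optimism or target tables. A rule may also be designed with complete knowledge of $G$, and may act differently at different states of $G$.

By Assumption 1, the lift of $z_*$ is a rest point in every refinement. This is the rest point we study. If a rule converges from all initial tables to a limit determined by the game, as Q-learning does, then the lift must be that limit.

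Let $J=\partial_zF_{G'}$ be the Jacobian at this rest point. If $J$ is nonsingular, the rest point moves smoothly with the rewards. The derivative of its output is the rule's *response*,

$$\partial_R\Pi-(\partial_z\Pi)\,J^{-1}\,\partial_RF.\tag{4}$$

We use three terms.

- The rule is *sound* in $G'$ if, for rewards near $R$, every rest point near $z_*$ outputs an equilibrium for those rewards.
- It *learns* $\pi_*$ in $G'$ if it is sound, outputs $\pi_*$ at $z_*$, and all eigenvalues of $J$ have negative real part.
- It is *repelled* in $G'$ if $J$ has an eigenvalue with positive real part.

**Theorem 1** *Let $\pi_*$ be a regular equilibrium of an $n$-player stochastic game $G$. The following are equivalent.*

1. *Some backup rule learns $\pi_*$ in every regular refinement of $G$.*
2. *Nash-Q, that is $\dot Q=PQ-Q$, learns $\pi_*$ in every regular refinement of $G$.*
3. *$\kappa\le1$.*

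*If $\kappa>1$, there is a number $m$, depending only on $G$ and $\pi_*$, with the following property. A backup rule that outputs $\pi_*$, and is sound with nonsingular Jacobian in all regular refinements having at most $m$ states, is repelled in one of them.*

*If $\kappa<1$, then $\pi_*$ is also learned in every refinement by a backup rule, tuned to $G$ and $\pi_*$, in which each player observes only the states and its own actions, rewards and table.*

Theorem 1 concerns one equilibrium at a time. The next theorem shows that a rule cannot escape by choosing another equilibrium. Its first part does not require soundness.

**Theorem 2** *For every $\gamma\in(0,1)$ there is a two-player, two-action game $G$ with two families of refinements. The games $G_t$, for $0\le t\le4$, have four states and transition probabilities affine in $t$. The rings have any odd number $L\ge3$ of states. Each of these games has a unique equilibrium, which is regular and is also its only stationary coarse correlated equilibrium. Consider any backup rule whose Jacobian is nonsingular in every $G_t$.*

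1. *Either the rule is repelled in $G_t$ for an interval of $t$, or there are a $t$ and a direction of change in the rewards for which its response $r$ and the equilibrium's response $r_*\neq0$ satisfy $\|r-r_*\|_\infty\ge\|r_*\|_\infty$.*
2. *If the rule is sound in every $G_t$, then it is repelled for an interval of $t$ and in every sufficiently large ring.*

The second alternative in part 1 says that the rule does no better than ignoring the change in rewards.

Both theorems depend on the following lemma. Call a chain $K$ *mixing* if $K^j$ converges to a matrix of rank one. In $G'\times K$ we regard tables, rewards and policies as vector-valued functions on $C$. By Assumption 1, the derivatives of $F$ and $\Pi$ send constant functions to constant functions, so they act on functions modulo constants. The eigenvalues of $K$ modulo constants are its *nontrivial* eigenvalues. They lie in the open unit disc when $K$ is mixing.

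**Lemma 1** *Fix a backup rule and a refinement $G'$. There is a matrix function $H(\lambda)$, holomorphic in the unit disc and continuous on its closure, with the following property. Let $K$ be mixing, and put it in triangular form modulo constants, with diagonal entries $\lambda_k$. Then the Jacobian in $G'\times K$ is block triangular modulo constants, with diagonal blocks $H(\lambda_k)$.*

*If that Jacobian is nonsingular, the response is likewise block triangular with diagonal blocks $X(\lambda_k)$. Here $X$ does not depend on $K$, and is meromorphic in the disc with poles only at zeros of $\det H$.*

**Proof.** Fix one input coordinate and one output coordinate of $F_{G'}$ or $\Pi_{G'}$. The corresponding part of the derivative in $G'\times K$ is an operator $\mathcal D(K)$ on $\mathbb R^C$.

A *lumping* of a chain $\tilde K$ onto $K$ is an onto map $\psi$ that carries each distribution $\tilde K(c,\cdot)$ to $K(\psi(c),\cdot)$. The assumptions give

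$$\mathcal D(\tilde K)(f\circ\psi)=(\mathcal D(K)f)\circ\psi,\qquad \|\mathcal D(K)\|_\infty\le B.\tag{5}$$

We claim that any family satisfying (5) can be written as

$$\mathcal D(K)=hI+K\mathcal D_1(K),\tag{6}$$

where $h$ is a constant and $\mathcal D_1$ satisfies (5) with bound $B-|h|$.

For a distribution $\mu$ on $C$, form the chain $K^\mu$ by adding a state $o$ that is never entered and that exits according to $\mu$. Write

$$(\mathcal D(K^\mu)f)(o)=h\,f(o)+\ell_{K,\mu}(f|_C).$$

Lumping $C$ to a point shows that $h$ depends on neither $K$ nor $\mu$. The functional $\ell_{K,\mu}$ has norm at most $B-|h|$. For every lumping $\psi$, (5) gives $\ell_{\tilde K,\mu}(f\circ\psi)=\ell_{K,\psi\mu}(f)$.

We next show that $\ell_{K,\mu}$ is affine in $\mu$. Let $Y$ be the chain consisting of independent versions of $K$, one for each $c\in C$. Let $y_0$ be its state whose $c$th coordinate is $c$ for every $c$. The coordinate projections $p_c$ are lumpings onto $K$.

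Take two or more disjoint copies of $Y$, and let $o$ move to $y_0$ in copy $k$ with probability $w_k$. Evaluate $\ell$ on the function equal to $f$ on copy $k$ and zero elsewhere. Merging all the other copies shows that the result is a number $L_f(w_k)$, which does not depend on the other weights. Merging two copies shows that $L_f(w+w')=L_f(w)+L_f(w')$. A bounded additive function on $[0,1]$ is linear. Merging all the copies then gives $L_f(w)=w\,\ell_{Y,y_0}(f)$.

Now use one copy for each $c\in C$, with weight $\mu(c)$, and map that copy to $K$ by $p_c$. This is a lumping, so

$$\ell_{K,\mu}(f)=\sum_c\mu(c)\,\ell_{Y,y_0}(f\circ p_c)=\sum_c\mu(c)\,\ell_{K,c}(f).$$

Define $(\mathcal D_1(K)f)(c)=\ell_{K,c}(f)$, which satisfies (5) with bound $B-|h|$. When $\mu=K(c,\cdot)$, identifying $o$ with $c$ lumps $K^\mu$ onto $K$. This proves (6).

Repeating (6) gives

$$\mathcal D(K)=\sum_{j<k}h_jK^j+K^k\mathcal D_k(K),\qquad \sum_{j<k}|h_j|+\|\mathcal D_k(K)\|_\infty\le B.$$

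For mixing $K$, the last term tends to zero modulo constants. Hence each of the four partial derivatives in (4) acts modulo constants as $\sum_jH_j\otimes K^j$, with absolutely summable coefficients independent of $K$. Let $H(\lambda)=\sum_jH_j\lambda^j$ be the series for $\partial_zF$. Define $X$ by substituting the four series into (4). ∎

**Lemma 2** *Let $H$ be a square matrix function, holomorphic in an open disc $U$ and continuous on its closure, with $\det H\not\equiv0$. If $\det H$ has a zero in $U$, then $H(\lambda)$ has an eigenvalue with positive real part for all $\lambda$ in some arc of the boundary.*

**Proof.** By continuity it suffices to find one such boundary point. Suppose there is none. Then for every $\epsilon>0$, the function $\det(\epsilon I-H(\lambda))$ has no zero on the boundary. By the argument principle, its number of zeros in $U$ does not depend on $\epsilon$. This number is zero for large $\epsilon$. Letting $\epsilon$ decrease to zero, Hurwitz's theorem shows that $\det H$ has no zero in $U$. ∎

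## 4. Counterexample and Converse

We prove Theorem 2 first, since it shows the mechanism in its simplest form. We then prove the two directions of Theorem 1.

### 4.1 Counterexample

The game $G$ has a single state and the rewards in Table 1. The row player chooses to continue ($c$) or stop ($s$), and stopping ends the game. The column player chooses $j\in\{0,1\}$.

*Table 1.* The rewards in $G$, with $g=28$ and $\eta=\gamma/g$. The first row continues and the second stops.

$$R_{\text{row}}=\begin{pmatrix}1+\eta-\gamma&-\gamma\\1&0\end{pmatrix}\qquad R_{\text{col}}=\begin{pmatrix}0&1\\0&-1\end{pmatrix}$$

Let $G_t=G\times K_t$, where the chain on $\{0,1,2,3\}$ is

$$K_t=\frac1{28}\begin{pmatrix}28&0&0&0\\24-6t&4-t&3t&4t\\27&1&0&0\\27&0&1&0\end{pmatrix}.$$

The lower right $3\times3$ block of $gK_t$ has characteristic polynomial $(\nu-4)(\nu^2+t\nu+t)$. The roots of the quadratic are complex conjugates with real part $-t/2$, and they satisfy $|1+\nu|=1$. So $K_t$ is mixing, and as $t$ varies its eigenvalues cover the whole circle

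$$\Gamma=\{\lambda:|1+g\lambda|=1\}.$$

The ring with $L$ states is $G\times K$, where $K$ stays at $k$ with probability $1/4$ and otherwise moves to $k+1$ modulo $L$. This chain is mixing. Its eigenvalues are equally spaced on the circle $|\lambda-1/4|=3/4$. Both circles enclose $-1/g$, and $I+gK$ is invertible for all these chains.

**The Stage Games.** At state $k$, perturb the row player's reward for continuing by $\eta b_k$. Let $V$ be the row player's value, and put

$$\theta=1+g(KV-1)+b.$$

At a given state, continuing beats stopping by $\eta(\theta-j)$ against column $j$. The column player has no effect on the transition. A coarse correlated equilibrium $\mu$ of the stage game therefore satisfies

$$(1-\theta)\mu_{c1}\le\theta\mu_{c0},\qquad \mu_{c0}\le\mu_{s0},\qquad \theta\mu_{s0}\le(1-\theta)\mu_{s1},\qquad \mu_{s1}\le\mu_{c1}.$$

There are three cases.

- If $0<\theta<1$, the four inequalities form a cycle and are all equalities. The players mix independently. The row player continues with probability $1/2$, the column player picks $1$ with probability $\theta$, and $V=1-\theta$.
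- If $\theta\le0$, then $\mu_{c1}=\mu_{s1}=\theta\mu_{c0}=0$ and $V=1$.
- If $\theta\ge1$, then $\mu_{s0}=\mu_{c0}=(\theta-1)\mu_{s1}=0$ and $V=\eta(\theta-1)$.

**Uniqueness.** Let $b=0$. In any stationary coarse correlated equilibrium, the three cases give $\max V\le\max\{1,\gamma(\max V-1)\}$. Hence $V\le1$ and $\theta\le1$, so $y=1-V$ satisfies $y=\max(0,1-gKy)$. With $\sigma=1/29$ and $u=y-\sigma$, this reads

$$u=\max(-\sigma,-gKu).\tag{7}$$

In $G_t$, equation (7) first gives $u_0=0$. It then gives $u_2=-w$ and $u_3=w$, where $w=\min(u_1,\sigma)$ has the same sign as $u_1$. Finally,

$$u_1=\max\{-\sigma,\,-(4-t)u_1-tw\},$$

which forces $u_1=0$.

In a ring, (7) is $u_k=\max(-\sigma,-7u_k-21u_{k+1})$. So $u_k$ and $u_{k+1}$ have opposite signs or are both zero. Since $L$ is odd, $u=0$.

Thus $\theta=1/29$ at every state of every game, and the equilibrium is unique. For small $b$, an equilibrium near it falls under the first case at every state. The column player's probabilities are then

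$$y=(I+gK)^{-1}(1+b).\tag{8}$$

To check regularity, put $\delta R=0$ in (2). The column player's equations force the row policy, and then the column values, to be unchanged. The row player's equations give $\delta V=-\delta y$ and $(I+gK)\delta y=0$. So $M+N$ has trivial kernel.

**Failure of Every Rule.** Apply Lemma 1 with $G'=G$. Let $x(\lambda)$ be the scalar part of $X(\lambda)$ that gives the response of the column probability to $b$. The Jacobian is nonsingular in every $G_t$, so $\det H$ has no zero on $\Gamma$.

Suppose $\det H$ has a zero inside $\Gamma$. Then Lemma 2 shows that the rule is repelled for an interval of $t$.

Otherwise $x(\lambda)(1+g\lambda)$ is holomorphic on and inside $\Gamma$, and it vanishes at the center. By the mean value property, its real part is at most zero at some point of $\Gamma$. That point is an eigenvalue of some $K_t$. Let $X_t$ be the $4\times4$ response of the rule's column probabilities to $b$ in $G_t$. By Lemma 1, the matrix $X_t(I+gK_t)-I$ has an eigenvalue of modulus at least one. Its operator norm is therefore at least one, so for some $b\neq0$,

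$$\|X_tb-(I+gK_t)^{-1}b\|_\infty\ge\|(I+gK_t)^{-1}b\|_\infty.$$

By (8), and because the equilibrium row policy does not move, this proves part 1.

Now suppose the rule is sound. Then (8) gives $x(\lambda)=1/(1+g\lambda)$ on $\Gamma$, and hence throughout the unit disc. This function has a pole at $-1/g$, so $\det H(-1/g)=0$. Lemma 2 gives an unstable arc on $\Gamma$, and another on the circle of the rings. The latter contains a nontrivial eigenvalue of every sufficiently large ring. This proves part 2. ∎

Equation (8) also holds for coarse correlated equilibria. So the same proof applies to a rule that outputs joint action distributions and is only required to make them stationary coarse correlated equilibria.

### 4.2 Necessity of Contraction

The counterexample used a pole of the equilibrium's response inside the unit disc. The next lemma produces such a pole whenever $\kappa>1$.

**Lemma 3** *If $\pi_*$ is regular and $\kappa>1$, there is a regular refinement in which $\det(M+\lambda N)$ has a zero in the open unit disc.*

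**Proof.** If $M$ is singular, take $G$ itself and $\lambda=0$. Otherwise, by (3), we need a refinement whose linearized backup has spectral radius greater than one and does not have the eigenvalue one.

The matrix $D$ has $n\times n$ blocks $D_{pq}$, indexed by state-action pairs. For $e=(p,q)$, let $B_e$ be $D$ with all other blocks set to zero. For a word $w$ in these letters, let $B_w$ be the corresponding product. It vanishes unless $w$ follows a path $p_0,p_1,\dots$. Let

$$\beta=\lim_{k\to\infty}\Big(\sum_{|w|=k}\|B_w\|\Big)^{1/k}.$$

The limit exists by submultiplicativity.

*First, $\kappa\le\beta$.* For $\alpha>\beta$, define norms on row vectors $v\in\mathbb R^n$ by

$$\|v\|_p^*=\sum_{k\ge0}\alpha^{-k}\sum_{p_1,\dots,p_k}\|vD_{pp_1}\cdots D_{p_{k-1}p_k}\|_1.$$

They satisfy $\sum_q\|vD_{pq}\|^*_q\le\alpha\|v\|^*_p$. Their duals define a max-type norm in which $\|D\|\le\alpha$. Hence $\beta\ge\kappa>1$.

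*Second, some signed sum of products has spectral radius greater than one.* Put the $B_e$ simultaneously in block triangular form over $\mathbb C$, with irreducible diagonal blocks. In the expansion of a product, each term uses off-diagonal blocks a bounded number of times, and their positions can be chosen in polynomially many ways. So one of the diagonal families has the same growth rate $\beta$. Call it $\tilde B_e$, and let its size be $r\times r$.

By Burnside's theorem, the products $\tilde B_v$ of bounded length span all $r\times r$ matrices. Thus $\|Z\|$ is at most a constant times $\sum_v|\mathrm{tr}(Z\tilde B_v)|$, for every $Z$. Taking $Z=\tilde B_w$ and summing over $w$ shows that $\sum_{|w|=k}|\mathrm{tr}\,\tilde B_w|$ is unbounded in $k$. Choose $k\ge1$ for which this sum exceeds $2r$.

Only closed paths contribute to the sum, since otherwise $B_w^2=0$. Choose $\varepsilon(p_0,\dots,p_{k-1})=\pm1$ to match the signs of the real parts of these traces, or of their imaginary parts, whichever have the larger absolute sum. Let

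$$Z=\sum_{w=(p_0,\dots,p_k)}\varepsilon(p_0,\dots,p_{k-1})\,B_w.$$

The chosen diagonal block of $Z$ has trace of modulus greater than $r$. So $\rho(Z)>1$.

*Third, a refinement realizes the signs.* Add to the state a sign and a list of fewer than $k$ state-action pairs. After each move, append the current pair to the list. If the list now has length $k$, multiply the sign by $\varepsilon$ of the list and empty it. Let $D'$ be the linearized backup of this refinement. Consider tables that equal the sign times $f(s,a)$ when the list is empty, and vanish otherwise. On these tables $(D')^k$ acts as $f\mapsto Zf$. So $\rho(D')>1$.

Finally, adjoin a plain copy of $G$. At each move, with probability $1-\tau$, discard the sign and list and continue in that copy. The linearized backup is now block triangular with diagonal blocks $\tau D'$ and $D$. Choose $\tau<1$ so that $\tau\rho(D')>1$ and $1/\tau$ is not an eigenvalue of $D'$. Since $\pi_*$ is regular in $G$, one is not an eigenvalue of $D$. ∎

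We now prove the statement about $\kappa>1$ in Theorem 1, which shows that condition 1 implies condition 3. Let $G'$ and the zero $\lambda_0$ be given by Lemma 3. From here on, $M$, $N$, $E$ and $T$ refer to $G'$. Choose $L\ge3$ so that $\lambda_0$ is interior to the polygon whose vertices are the $L$th roots of unity. Let $m$ be $L$ times the number of states of $G'$. Take a rule as in the theorem, and let $H$ and $X$ be given by Lemma 1.

First let $K$ be a two-state chain with nontrivial eigenvalue $\lambda\in(-1,1)$. In $G'\times K$, the matrix in (2) is $M\otimes I+N\otimes K$. So this refinement is regular for all but finitely many $\lambda$. For those $\lambda$ the Jacobian is nonsingular, and therefore $\det H\not\equiv0$. By soundness, the rule's response equals that of the equilibrium. Hence $X(\lambda)$ is the policy part of

$$-(M+\lambda N)^{-1}E.\tag{9}$$

Both are meromorphic, so they agree throughout the unit disc.

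Suppose $\det H(\lambda_0)\neq0$. Then the policy part of (9) is holomorphic at $\lambda_0$. In the system $(M+\lambda N)\delta\xi+E\delta R=0$, average player $i$'s equations at each state with the weights $\pi_*^i$. This expresses $(I-\lambda\gamma T_{\pi_*})\delta V^i$ as a fixed linear function of $\delta\pi$ and $\delta R$, where $T_{\pi_*}$ is the transition matrix under $\pi_*$. The matrix on the left is invertible for $|\lambda|\le1$. So the value part of (9) is also holomorphic at $\lambda_0$. Since $E$ is onto, $(M+\lambda N)^{-1}$ is bounded near $\lambda_0$, which is impossible. Hence $\det H(\lambda_0)=0$.

Apply Lemma 2 to a small disc around $\lambda_0$. By continuity, there is a nonempty open subset $W$ of the polygon on which $H$ has an eigenvalue with positive real part.

Now let $K$ be the chain on the integers modulo $L$ that advances by $j$ with probability $w_j>0$. It is mixing and has the nontrivial eigenvalue $\sum_jw_je^{2\pi\mathrm ij/L}$. The weights for which this lies in $W$ form a nonempty open subset of the simplex. The determinant of $M\otimes I+N\otimes K$ is a polynomial in the weights and is nonzero at $K=I$. So some weights in that open set give a regular refinement. It has $m$ states, and the rule is repelled in it. ∎

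### 4.3 Sufficiency of Contraction

Nash-Q, with the stage equilibria as its output, is a backup rule. It is sound, because $Q=PQ$ makes that output an equilibrium. In particular, condition 2 implies condition 1.

Lift a max-type norm from $G$ to a refinement, by giving each copy of $(s,a)$ the norm $\|\cdot\|_{s,a}$. An entry of the refinement's linearized backup $D'$ is computed by averaging over copies and then applying the corresponding rows of $D$. Averaging does not increase a norm, so

$$\|D'\|\le\|D\|.\tag{10}$$

If $\kappa\le1$, it follows that $\rho(D')\le1$. In a regular refinement, one is not an eigenvalue of $D'$, by (3). So all eigenvalues of the Jacobian $D'-I$ have negative real part. Thus condition 3 implies condition 2.

It remains to construct independent learners when $\kappa<1$. At each state, player $i$ keeps a value $V^i$, a mixed strategy $x^i$ on its equilibrium support, and some auxiliary variables. Let $p^i$ list the expectation of $r^i+\gamma V^i(s')$ for each of its supported actions, against the others' current strategies.

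We use Theorem 4.1 of Toonsi and Shamma (2023). It concerns a completely mixed equilibrium at which the derivative of the players' payoff differences with respect to their strategies is nonsingular. It provides linear dynamics for each player's strategy and auxiliary variables, driven only by that player's payoff differences, under which the equilibrium is exponentially stable. These dynamics are at rest when the payoff differences and auxiliary variables vanish. The theorem is stated for pairwise interactions, but it is a statement about the linearization, which always has that form.

Since $M$ is invertible, the theorem applies to each stage game of $G$ restricted to its supports. Players with a single supported action need no strategy dynamics. Run the resulting dynamics on $p^i$ at every copy of the state, together with

$$\dot V^i=\epsilon\,(x^i\cdot p^i-V^i).$$

This is a backup rule. Its updates are affine in $p^i$, which player $i$ can estimate without bias from its own actions, rewards and values. It is sound, because the only nearby rest point of the stage dynamics is the stage equilibrium.

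To check stability, let $\zeta$ be an eigenvalue of the Jacobian with $\mathrm{Re}\,\zeta\ge0$. For its eigenvector put $\delta Q=\gamma T'\delta V$. The linearized stage dynamics map $\delta Q(s)$ to the change in the payoffs $x^i\cdot p^i$ through a transfer function $\Phi_s(\zeta)$. There is one such function for each state of $G$. It is bounded and continuous on $\mathrm{Re}\,\zeta\ge0$, and $\Phi_s(0)$ is the derivative of $\mathrm{Val}_s$. The eigenvalue equation gives

$$(1+\zeta/\epsilon)\,\delta Q=\gamma T'\Phi(\zeta)\,\delta Q.\tag{11}$$

Fix a max-type norm with $\|D\|<1$. Extend its lift to complex tables by $\max_\omega\|\mathrm{Re}(e^{\mathrm i\omega}Q)\|$. At $\zeta=0$ the operator on the right of (11) is $D'$. By (10), there are constants $\zeta_0,C_0>0$, independent of the refinement, such that its norm is less than one for $|\zeta|\le\zeta_0$ and is always at most $C_0$.

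Take $\epsilon<\zeta_0/C_0$. Since $|1+\zeta/\epsilon|\ge\max(1,|\zeta|/\epsilon)$, equation (11) forces $\delta Q=0$. The stage components of the eigenvector then vanish, because the stage dynamics are stable, and so does $\delta V$. This contradiction completes the proof of Theorem 1. ∎

## 5. Discussion

We now examine which algorithms the theorems cover, which games have small $\kappa$, and how the obstruction can be avoided.

### 5.1 Applicability of the Theorems

**Sampling Noise.** Repulsion carries over to stochastic updates with enough noise. Suppose $F$ is twice continuously differentiable and the learning rates are $k^{-c}$ with $1/2<c\le1$. Suppose also that the noise is a bounded martingale difference, and that in every direction the conditional expectation of its positive part is bounded away from zero. Then the iterates converge to a repelling rest point with probability zero (Pemantle, 1990, Theorem 1).

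**Visit Frequencies.** An on-policy algorithm multiplies its mean update at each state by a positive visit frequency. This does not change its rest points or the nonsingularity of its Jacobian. In a ring with uniform restarts, the frequencies at the rest point are all equal, so the Jacobian is only rescaled. The conclusion about rings in Theorem 2 therefore still holds.

**Several Time Scales.** When parts of an entry are learned on different time scales, the usual stability condition is different. The fastest diagonal block of $J$ must have eigenvalues with negative real part, then the fastest block of its Schur complement must, and so on.

This does not help. Schur complements respect the triangular form of Lemma 1, so $H(\lambda)$ would inherit the condition on all of $\Gamma$ in Section 4.1, and on a dense subset of the polygon in Section 4.2. By Lemma 2, the fastest block of $H$ would be invertible inside the relevant disc. Its Schur complement would be holomorphic there, and the argument repeats, on a slightly smaller disc in the second case. So $\det H$ would have no zero at $-1/g$ or $\lambda_0$, where soundness requires one.

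**Limitations.** The results are local, and $\kappa\le1$ does not guarantee convergence from a distant table. They say nothing about rules that are not differentiable at the rest point, such as greedy action selection at a tie. They do not cover memory per state that grows with the game, schedules of restarts, or limits that break the symmetry between copies. For a rule with a singular Jacobian they exclude exponential stability, but not slower convergence.

### 5.2 The Easier General-Sum Games

Assume $M$ is invertible. Suppose that at each state, no player's payoff changes when one other player switches among its supported actions. Then changes in the strategies have no first-order effect on the stage values, so

$$\delta\mathrm{Val}_s=\sum_a\pi_*(s,a)\,\delta Q(s,a)$$

and $\kappa\le\gamma$. This one condition covers strict pure equilibria, fully collaborative games, and two-player zero-sum games. It also covers any mixture of Hu and Wellman's global optima and saddle points across the states. In particular, Bowling's counterexample has $\kappa\le\gamma$. The expansion he found occurs at a positive distance from $Q_*$.

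For two players, $\kappa$ has a closed form. At state $s$, let $y$ be the column player's strategy and let $A$ be the row player's matrix $Q_*^1(s)$ restricted to the supports. Since $M$ is invertible, there is a unique vector $u$ whose entries sum to one and for which $u^\top A$ is constant. Its entries may be negative.

Multiplying $\delta A\,y+A\,\delta y=\delta V^1\mathbf 1$ by $u^\top$ gives $\delta V^1=u^\top\delta A\,y$. Put $q^1(s,a)=u(a^1)y(a^2)$, and define $q^2$ symmetrically. Then

$$\kappa=\max_{i}\rho(W^i),\qquad W^i(s,s')=\gamma\sum_a|q^i(s,a)|\,T(s,a,s').$$

Indeed, $D$ is the direct sum of two matrices $D^i$ with entries $\gamma T(s,a,s')q^i(s',a')$. A max-type norm restricts to a weighted max norm on each summand, and any two weighted max norms arise in this way. The infimum of the weighted max norms of $D^i$ is $\rho(|D^i|)$. Finally, $|D^i|$ and $W^i$ are products of the same two factors in opposite orders.

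So for two players the difficulty comes from the negative entries of $u$. A stage value is then an extrapolation of the payoffs, and no longer an average of them. In Table 1, $u$ puts weight $-1/\eta$ on continuing, and $\kappa=28$.

### 5.3 Rules That Are Not Backups

The games of Theorem 2 are not hard to solve by other means. Gradient descent on $\tfrac12\|PQ-Q\|_2^2$ is smooth and has Jacobian $-(D-I)^\top(D-I)$. When $\kappa$ is finite, it is sound and locally exponentially stable in every regular refinement. This is the residual approach of Baird (1995), a form of which Pérolat et al. (2017) applied to general-sum games.

It escapes the theorems because it changes a state's entry according to the errors at its *predecessors*. Copies of a state can have different predecessors, so Assumption 1 fails.

## 6. Conclusion

We asked whether the failure of the contraction lemma is a defect of Nash-Q or of learning by backups in general. For smooth rules that are indifferent to duplicated states, and for local exponential convergence to a table that agrees on the duplicates, it is the latter. A regular equilibrium can be learned in every regular refinement exactly when $\kappa\le1$, and then Nash-Q already learns it. Additional memory, lookahead, time scales and coordination do not enlarge this class of equilibria. An algorithm with a guarantee for all general-sum games must give up one of these requirements, even for games with four states and a unique equilibrium.

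## References

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *Proceedings of the Twelfth International Conference on Machine Learning*.

Berger, M. A., & Wang, Y. (1992). Bounded semigroups of matrices. *Linear Algebra and its Applications*, *166*, 21–27.

Borkar, V. S. (2008). *Stochastic approximation: A dynamical systems viewpoint*. Cambridge University Press.

Bowling, M. (2000). Convergence problems of general-sum multiagent reinforcement learning. *Proceedings of the Seventeenth International Conference on Machine Learning*.

Chazan, D., & Miranker, W. (1969). Chaotic relaxation. *Linear Algebra and its Applications*, *2*, 199–222.

Chen, N., Xu, Y., Zhang, R., & Zhong, M. (2026). BATTLE: Belief-augmented two-timescale learning algorithm for general-sum stochastic games and its application in algorithmic collusion. arXiv:2612.07868.

Daskalakis, C., Golowich, N., & Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *Proceedings of the Conference on Learning Theory*.

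Doraszelski, U., & Escobar, J. F. (2010). A theory of regular Markov perfect equilibria in dynamic stochastic games: Genericity, stability, and purification. *Theoretical Economics*, *5*, 369–402.

Driscoll, T. A., Toh, K.-C., & Trefethen, L. N. (1998). From potential theory to matrix iterations in six steps. *SIAM Review*, *40*, 547–578.

Givan, R., Dean, T., & Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, *147*, 163–223.

Hart, S., & Mas-Colell, A. (2003). Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, *93*, 1830–1836.

Hu, J., & Wellman, M. P. (1998). Multiagent reinforcement learning: Theoretical framework and an algorithm. *Proceedings of the Fifteenth International Conference on Machine Learning* (pp. 242–250).

Hu, J., & Wellman, M. P. (2003). Nash Q-learning for general-sum stochastic games. *Journal of Machine Learning Research*, *4*, 1039–1069.

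Littman, M. L. (1994). Markov games as a framework for multi-agent reinforcement learning. *Proceedings of the Eleventh International Conference on Machine Learning* (pp. 157–163).

Littman, M. L. (2001). Friend-or-foe Q-learning in general-sum games. *Proceedings of the Eighteenth International Conference on Machine Learning*.

Milionis, J., Papadimitriou, C., Piliouras, G., & Spendlove, K. (2023). An impossibility theorem in game dynamics. *PNAS*, *120*.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, *18*, 698–712.

Pérolat, J., Strub, F., Piot, B., & Pietquin, O. (2017). Learning Nash equilibrium for general-sum Markov games from batch data. *Proceedings of the International Conference on Artificial Intelligence and Statistics*.

Protasov, V. Yu. (1997). The generalized joint spectral radius: A geometric approach. *Izvestiya: Mathematics*, *61*, 995–1030.

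Soleymani, A., Farina, G., Jaillet, P., & Piliouras, G. (2026). Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693.

Toonsi, S. A., & Shamma, J. S. (2023). Higher-order uncoupled dynamics do not lead to Nash equilibrium — except when they do. arXiv:2304.04282.

Zinkevich, M., Greenwald, A., & Littman, M. L. (2005). Cyclic equilibria in Markov games. *Advances in Neural Information Processing Systems 18*.
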